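# A Short Proof of the α-Expansion Bound for Label Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Delong, Osokin, Isack and Boykov bounded the energy of every α-expansion local minimum for energies with non-negative data costs, metric smooth costs and non-negative label subset costs. This note proves their theorem, and their finer *a posteriori* bound, by one chain of three inequalities. The test moves are the classical ones. The simplification is to group each label cost with the moves that can increase it, just like a data or smooth cost. This removes the separate analysis of label costs and all reference to which labels the local minimum uses. We also observe that their factor $2c+d$ can be lowered to $\max\{2c,d\}$, and no further if the additive term is kept.

**Keywords** Energy minimization · Label costs · Expansion moves · Local search

## 1 Energies with Label Costs

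Let $\mathcal P$ be a finite non-empty set of pixels, $\mathcal N$ a set of pixel pairs, and $\mathcal L$ a finite set of at least two labels. A labeling $f$ gives each pixel $p$ a label $f_p$. Delong *et al.* [4] study the energy

$$
E(f)=\overbrace{\sum_{p\in\mathcal P}D_p(f_p)}^{E_D(f)}
+\overbrace{\sum_{pq\in\mathcal N}V_{pq}(f_p,f_q)}^{E_V(f)}
+\overbrace{\sum_{L\subseteq\mathcal L}h_L\,\delta_L(f)}^{E_H(f)}
\tag{$\star$}
$$

whose three parts are the *data*, *smooth* and *label* costs. Here $\delta_L(f)$ is 1 if $f$ uses some label of $L$, and 0 otherwise. Throughout, subsets $L$ are non-empty and costs are finite. A *term* is any single summand of ($\star$).

**Expansion moves.** An *α-expansion* of $f$ writes label $\alpha$ on some set of pixels and leaves the others alone. A labeling is a *local minimum* if no expansion, for any $\alpha$, lowers its energy. The main theorem of [4] bounds the energy of such a labeling in terms of the optimum.

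**The idea.** A label cost depends on every pixel, so it seems to need different treatment from the other terms. For an upper bound, however, it only matters which moves can *increase* a term. An α-expansion can increase $\delta_L$ only if $\alpha\in L$. In this sense a label cost is as local as an edge, and one count handles all three kinds of term.

**Related work.** Boykov, Veksler & Zabih [1, Theorem 6.1] proved the bound without label costs. The test moves used below, the summation over them and the estimate for an edge are theirs. When all $h_L=0$, our argument reduces to theirs. Charging an opening cost to the move that opens a facility is standard in facility location; see Korupolu *et al.* [9] and Gupta & Tangwongsan [7, Lemma 4.1]. Gould *et al.* [6] extended the expansion bound to high-order terms, with a factor that depends on clique size. Pairwise energies have also been analyzed through linear programming duality [8] and randomized rounding [10].

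The closest work is Appendix A of [4], which is the simplest earlier proof of the full theorem known to us. Later work treats hierarchical costs [2,3] and diversity potentials [5] with other algorithms. None of these results is assumed below.

Section 2 states the bounds and shows that they are tight. Section 3 compares the two proofs and gives an extension. Appendix A contains the whole proof and can be read directly after Theorem 1.

## 2 Guarantees for Local Minima of ($\star$)

Assume from now on that every $V_{pq}$ is a metric and every $h_L\ge0$. As in [4], put

$$
c=\max_{pq\in\mathcal N}\frac{\max_{\alpha\ne\beta}V_{pq}(\alpha,\beta)}{\min_{\alpha\ne\beta}V_{pq}(\alpha,\beta)},
\qquad
d=\max_{L\subsetneq\mathcal L,\ h_L>0}\big(|L|-1\big),
$$

with $c=1$ or $d=0$ if the corresponding maximum is over an empty set.

**Theorem 1** (after [4]) *Let $\hat f$ be a local minimum of ($\star$). Let $f^*$ be any labeling, for instance a global minimum, and let $\mathcal L^*$ be the set of labels it uses. Then*

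$$
E(\hat f)\le E_D(f^*)+2c\,E_V(f^*)+(d+1)E_H(f^*)+\sum_{L\subseteq\mathcal L\setminus\mathcal L^*}h_L. \tag{1}
$$

*If moreover all $D_p\ge0$, then*

$$
E(\hat f)\le\max\{2c,d\}\,E(f^*)+\sum_{L\subsetneq\mathcal L}h_L. \tag{2}
$$

The proof is given in Appendix A. Since $\max\{2c,d\}\le 2c+d$, bound (2) implies Theorem 1 of [4]. Bound (1) is their *a posteriori* bound (11), with $E(f^*)$ written out. The smaller factor in (2) is not stated in [4], but it needs only a rearrangement of that bound.

The proof tries one move for each label of $f^*$, and the constants in (1) count the moves that can increase a term:

- a data cost has one such move,
- a smooth cost has at most two,
- a non-constant label cost paid by $f^*$ has at most $d+1$, and
- a label cost not paid by $f^*$ has none, and goes into the additive sum.

**Tight examples.** The following family adapts examples (12) and (13) of [4] to arbitrary $c\ge1$. Take $n\ge2$, $w>0$ and $h,b\ge0$. Let $\mathcal P=\{1,\dots,n\}$ and $\mathcal L=\{0,\dots,n\}$. The only edge joins pixels 1 and 2. Its metric puts distinct non-zero labels at distance $w$ from each other and at distance $cw$ from label 0. The only label costs are $h_{\{1,\dots,n\}}=h$ and $h_{\{0\}}=b$, so $d=n-1$ if $h>0$ and $d=0$ otherwise. Set

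$$
D_p(p)=0,\qquad
D_p(0)=\begin{cases}h+cw & p\le2\\ h & p>2,\end{cases}
$$

and give all other data costs a value $M>nh+2cw+b$.

The labeling $f^*=(1,\dots,n)$ has energy $h+w$. It is a global minimum, because any labeling with $(f_1,f_2)=(1,2)$ pays $h+w$ in label and smooth costs, and any other pays at least $h+cw$ in data costs.

The labeling $\hat f=(0,\dots,0)$ has energy $nh+2cw+b$. An expansion that changes $\hat f$ without paying $M$ must move a single pixel $p$ to label $p$. This saves $D_p(0)$ and adds exactly that amount in label and smooth costs. Hence $\hat f$ is a local minimum, and (1) holds with equality. Furthermore,

$$
\frac{E(\hat f)-\sum_L h_L}{E(f^*)}=\frac{2cw+dh}{w+h}.
$$

This ratio tends to $2c$ as $w\to\infty$ and, if $h>0$, to $d$ as $w\to0$. So the factor in (2) cannot be lowered for any $c\ge1$ and integer $d\ge0$.

## 3 Discussion

**Relation to Delong *et al.* [4].** Their proof splits the data and smooth costs of each move into interior, exterior and boundary parts, but carries $E_H$ as a whole. The label costs then need three further stages, numbered here as in [4]:

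1. Compare $E_H$ before and after each move, using the set $\hat{\mathcal L}$ of labels in $\hat f$, and cancel $E_H(\hat f)$ (equations 51–52).
2. Restore the cancelled label costs after summing, which leaves a signed remainder (equation 53).
3. Sort the subsets $L$ by whether they meet $\hat{\mathcal L}$ and $\mathcal L^*$, rewrite the remainder accordingly, and bound its pieces (equations 54–56).

Appendix A needs none of these stages. Each label cost paid by $f^*$ stays on both sides of the inequalities for its own moves, so nothing has to be restored. Counting a term several times on the left is harmless because it is non-negative. The set $\hat{\mathcal L}$ never appears, and no case distinction depends on $\hat f$.

The two proofs share their test moves, and the example above shows why. Raise one cost $D_p(0)$ slightly. Then $\hat f$ violates (1), and its only improving expansion is the test move for label $p$. Thus in general no test move can be left out, even if every other expansion is tested in its place.

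**Costs on regions.** Section 7 of [4] proposes, without a bound, terms $h^P_L\,\delta_L(f_P)$ that charge $h_L^P\ge0$ when a label of $L$ appears inside a region $P\subseteq\mathcal P$. Suppose these replace the label costs in ($\star$), and let $f^*(P)$ be the set of labels that $f^*$ uses on $P$. The test move for $\alpha$ can increase such a term only if $\alpha\in L\cap f^*(P)$, so place it in the sums $E_\alpha$ of Appendix A for exactly those $\alpha$. Each occurrence costs at most $h^P_L$, and a term with no occurrence goes into the additive sum. The same chain gives

$$
E(\hat f)\le E_D(f^*)+2c\,E_V(f^*)+\sum_{P,L}\max\{1,\,|L\cap f^*(P)|\}\;h^P_L .
$$

## A - Proof of the Bounds

**Proof of Theorem 1.** We may assume $D_p\ge0$, since adding a constant to $D_p$ shifts both sides of (1) equally. We may also assume $h_{\mathcal L}=0$, since this constant term adds at least as much to the right sides of (1) and (2) as to the left.

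For $\alpha\in\mathcal L^*$, let $f^\alpha$ be the expansion of $\hat f$ that writes $\alpha$ on $\{p: f^*_p=\alpha\}$, and let

$$
E_\alpha(f)=\sum_{p:\ f^*_p=\alpha}D_p(f_p)
+\sum_{pq:\ \alpha\in\{f^*_p,f^*_q\}}V_{pq}(f_p,f_q)
+\sum_{L\ni\alpha}h_L\,\delta_L(f).
$$

Moving from $\hat f$ to $f^\alpha$ increases no term outside $E_\alpha$: the other data and smooth terms keep their arguments, and writing $\alpha$ cannot switch on $\delta_L$ when $\alpha\notin L$. The move does not decrease $E$, so it does not decrease $E_\alpha$. This gives the middle inequality of

$$
\begin{aligned}
E(\hat f)-\sum_{L\subseteq\mathcal L\setminus\mathcal L^*}h_L
\;&\le\;\sum_{\alpha\in\mathcal L^*}E_\alpha(\hat f)
\;\le\;\sum_{\alpha\in\mathcal L^*}E_\alpha(f^\alpha)\\
&\le\;E_D(f^*)+2c\,E_V(f^*)+(d+1)E_H(f^*).
\end{aligned}
$$

The first inequality holds because all terms are non-negative and each occurs in some $E_\alpha$, except the label costs with $L\subseteq\mathcal L\setminus\mathcal L^*$. For the last, count occurrences in $\sum_\alpha E_\alpha(f^\alpha)$:

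- $D_p$ occurs once, with value $D_p(f^*_p)$.
- $V_{pq}$ occurs once with value 0 if $f^*_p=f^*_q$. Otherwise it occurs twice, each time with value at most $\max V_{pq}\le c\,V_{pq}(f^*_p,f^*_q)$.
- A label cost with $h_L>0$ occurs $|L\cap\mathcal L^*|\le(d+1)\,\delta_L(f^*)$ times, each time with value at most $h_L$.

This proves (1). Since $E_H(f^*)+\sum_{L\subseteq\mathcal L\setminus\mathcal L^*}h_L=\sum_L h_L$, the right side of (1) equals $E_D(f^*)+2c\,E_V(f^*)+d\,E_H(f^*)+\sum_L h_L$. Each of the coefficients $1$, $2c$, $d$ is at most $\max\{2c,d\}$, which gives (2) for non-negative data costs. ∎
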